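# On the Grammatical Complexity of k-state Infinite Languages and Their State-Merging Strategies

Claude

*Autonomous unpublished manuscript*

Numai and Kobayashi met the following notion while studying state-merging strategies of RPNI. A language is up-to-$k$-state infinite if, in every deterministic finite automaton, at most $k$ states are reached by infinitely many of its strings. We ask which grammars and automata can describe an infinite language of this kind. The profile of a language gives, for each $n$, the largest number of such states in an $n$-state automaton. We show that every infinite indexed language has a linear profile, and so is not up-to-$k$-state infinite for any $k$. In contrast, every recursively enumerable language has exactly the same profile as some intersection of two deterministic context-free languages over a larger alphabet. As a consequence, for strategies that list such an intersection first, in decreasing length-lexicographic order, deciding whether RPNI identifies all regular languages in the limit is $\Pi^0_3$-complete.

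## 1 Introduction

The RPNI algorithm of Oncina and García [1] learns every regular language in the limit, in the sense of Gold [2]. It builds the prefix tree of the positive examples and tries to merge its states one after another. Numai and Kobayashi [3] allowed the states to be treated in any total order on strings, called a *state-merging strategy* (SMS), and studied which orders keep the algorithm correct.

Their condition lets infinitely many strings precede the empty string, provided that these strings form an up-to-1-state infinite language. A language $X$ is *up-to-$k$-state infinite* if no deterministic finite automaton (DFA) has more than $k$ states that are each reached by infinitely many strings of $X$. Finite languages qualify trivially, and $\{\sigma^{j!}\mid j\ge1\}$ is an infinite example. A strategy needs a finite description before it can be run, so we ask which grammars and automata can describe infinite examples. More generally, let the *profile* $f_X(n)$ be the largest number of such states in a DFA with at most $n$ states. Which profiles occur in a given language class?

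We will first show that an infinite indexed language has a linear profile, as does an infinite language whose complement is unambiguous context-free (Theorem 1). We will then prove our main result: intersections of two deterministic context-free languages have all the profiles of recursively enumerable languages (Theorem 2). The reason is that any computation can be written so that two deterministic pushdown automata check it, while every finite automaton treats almost all of the resulting strings alike. Finally, we will return to RPNI. For the strategies built from these intersections, correctness is $\Pi^0_3$-complete, and a correct strategy may need examples whose lengths have no computable bound (Theorem 3).

The case $k=1$ has been studied under another name. Yamakami and Kato [4] call $X$ *REG-dissectible* if a regular language splits it into two infinite parts, which means that $X$ is not up-to-1-state infinite. They gave the factorial example, proved that infinite context-free languages are dissectible, and asked about complements and finite intersections of context-free languages. The question for complements is taken up by Maslic and Shallit [5] in their recent solution of Bucher's density problem, which is the closest work to ours. The case $k=1$ of our Corollary 1 answers both questions negatively, but we claim no priority for the existence of a single undissectible example. To our knowledge, the transfer from arbitrary recursively enumerable languages, the bound for indexed languages, and their consequences for SMSs are new.

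Theorem 2 strengthens the theorem of Ginsburg, Greibach and Harrison [6] that every recursively enumerable language is a homomorphic image of an intersection of two deterministic context-free languages. We borrow the classical device of reversing every other configuration of a computation [7]. Theorem 1 combines a theorem of Smith [8] with Skolem's $p$-adic method. Its part on unambiguous languages is a standard generating-function argument, included to mark the boundary.

## 2 Preliminaries

For the standard facts on automata used below, see [9].

### 2.1 Automata and Languages

We write $\lambda$ for the empty string, $w^R$ for the reversal of $w$, and $Pr(L)$ for the set of prefixes of strings in $L$. Unless stated otherwise, a DFA has a total transition function. We abbreviate "recursively enumerable" to r.e.

A deterministic pushdown automaton (DPDA) may make $\lambda$-moves and accepts by final state. By $\mathcal D_2$ we denote the class of intersections of two DPDA languages. DPDA languages are unambiguous and are closed under complement. Hence the complement of a language in $\mathcal D_2$ has a context-free grammar with at most two derivation trees for each string.

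### 2.2 RPNI and Its Strategies

A *sample* of $L\subseteq\Sigma^*$ is a pair $S=(S_+,S_-)$ of finite sets with $S_+\subseteq L$ and $S_-\cap L=\emptyset$. A partition of $Pr(S_+)$ defines a possibly nondeterministic automaton whose states are the blocks. For each $u\sigma\in Pr(S_+)$ with $\sigma\in\Sigma$, the block of $u\sigma$ is a $\sigma$-successor of the block of $u$. The block of $\lambda$ is initial, and the blocks meeting $S_+$ are final. The partition is *consistent* if this automaton accepts no string of $S_-$.

We use the version of RPNI in [3]. Given $S$ and a total order $\preceq$, it lists $Pr(S_+)$ as $w_0\prec\cdots\prec w_r$ and starts from the partition into singletons. At step $i=1,\ldots,r$, call a block *available* if all its elements precede $w_i$ and merging it with $\{w_i\}$ gives a consistent partition.

1. If some available block and $\{w_i\}$ are $\sigma$-successors of a common block for some $\sigma$, RPNI merges $\{w_i\}$ with such an available block.
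2. Otherwise, it merges $\{w_i\}$ with any available block, if there is one.

It outputs the automaton of the last partition, or an automaton for $\emptyset$ if $S_+=\emptyset$.

The order $\preceq$ is *sound* if it guarantees identification in the limit. That is, for every regular $L$ and every enumeration of $\Sigma^*$ labelled by membership in $L$, all runs on all sufficiently long initial segments output automata accepting $L$. A sample of $L$ is *characteristic* if all runs on all samples of $L$ containing it output automata accepting $L$.

## 3 k-state Infinite Languages

Let $X$ be any language, and let $A=(Q,\Sigma,\delta,q_0,F)$ be a DFA over its alphabet. We define

$$Q^\infty(X,A)=\{q\in Q\mid \delta(q_0,w)=q\text{ for infinitely many }w\in X\},$$

$$f_X(n)=\max\{\mathrm{card}(Q^\infty(X,A))\mid A\text{ has at most }n\text{ states}\}.$$

The language $X$ is *up-to-$k$-state infinite* if $f_X(n)\le k$ for all $n$. In [3], $A$ ranges over partial DFAs without useless states. This gives the same notion: a partial DFA can be completed with a sink, and in a total DFA we can delete the unreachable states and make the others final. Note that $1\le f_X(n)\le n$ when $X$ is infinite.

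The following family will supply our examples. For $E\subseteq\{(e,j)\mid 1\le e\le j\}$, let

$$K_E=\{\sigma^{j!}\mid j\ge1\}\cup\{\sigma^{j!+e!}\mid(e,j)\in E\},$$

$$I(E)=\{e\mid (e,j)\in E\text{ for infinitely many }j\}.$$

**Lemma 1.** *We have $f_{K_E}(n)\le1+\mathrm{card}(\{e\in I(E)\mid e<n\})$ and $\sup_n f_{K_E}(n)=1+\mathrm{card}(I(E))$.*

*Proof.* In a DFA with at most $n$ states, the state reached by $\sigma^l$ for $l\ge n$ depends only on $l\bmod n!$. Discard the finitely many strings that arise from $j<n$, or from pairs $(e,j)$ with $e<n$ and $e\notin I(E)$. Each remaining length is at least $n$. Modulo $n!$, it equals $0$, or $e!$ for some $e\in I(E)$ with $e<n$. This gives the upper bound.

For a finite $I'\subseteq I(E)$, take $m\ge1$ larger than $e!$ for all $e\in I'$. The residues $0$ and $e!$ $(e\in I')$ are distinct modulo $m$, and each is taken by infinitely many lengths. The DFA that counts length modulo $m$ gives the lower bound. □

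**Lemma 2.** *Let $h:\Sigma^*\to\{0,1\}^*$ be a homomorphism that maps the letters to distinct nonempty strings of equal length. Then $f_{h(X)}\le f_X$ and $\sup f_{h(X)}=\sup f_X$. If $X\in\mathcal D_2$, then effectively $h(X)\in\mathcal D_2$.*

*Proof.* A DFA over $\{0,1\}$ induces a DFA over $\Sigma$ on the same states, by $\delta'(q,\sigma)=\delta(q,h(\sigma))$. Since $h$ is injective, $f_{h(X)}\le f_X$. Conversely, a DFA or DPDA over $\Sigma$ can be simulated on coded inputs by buffering one code word. This proves the equality of the suprema. Together with $h(X_1\cap X_2)=h(X_1)\cap h(X_2)$, it also proves the last claim. □

## 4 Languages with Linear Profiles

The goal of this section is the following theorem.

**Theorem 1.** *Let $X$ be an infinite language that is indexed or has an unambiguous context-free complement. There is $\varepsilon>0$ such that $f_X(n)\ge\varepsilon n$ for all $n$. In particular, $X$ is not up-to-$k$-state infinite for any $k$.*

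We begin with a lemma on linear recurrences.

**Lemma 3.** *Let $\ell_0,\ell_1,\ldots$ be integers that tend to infinity and satisfy a monic linear recurrence with constant integer coefficients. There are a prime $p$ and an integer $s$ such that, for each $j\ge s$, at least $p^{j-s}$ residues modulo $p^j$ are taken by $\ell_i$ for infinitely many $i$.*

*Proof.* After dropping finitely many terms, we may assume that the characteristic polynomial of the recurrence has a nonzero constant term. Then $\ell_i=uB^iv$ for integer vectors $u,v$ and an integer matrix $B$ with $\det B\ne0$. Choose an odd prime $p\nmid\det B$, and $P\ge1$ such that $B^P$ is the identity modulo $p$.

The $p$-adic logarithm $H=\log B^P$ has entries in $p\mathbb Z_p$. For $z\in\mathbb N$ we have

$$\ell_{Pz}=F(z),\qquad F(z)=\sum_{k\ge0}\frac{uH^kv}{k!}z^k .$$

The coefficients lie in $\mathbb Z_p$ and tend to $0$. Since $F$ is not constant, $F'$ has finitely many zeros in $\mathbb Z_p$ by Strassmann's theorem. Choose $z_0\in\mathbb N$ with $F'(z_0)\ne0$, and put $\kappa=\nu_p(F'(z_0))$, where $\nu_p$ is the $p$-adic valuation.

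If $z\ne z'$ are both congruent to $z_0$ modulo $p^{\kappa+1}$, termwise division gives

$$\frac{F(z)-F(z')}{z-z'}\equiv F'(z_0)\pmod{p^{\kappa+1}}.$$

Hence $\nu_p(F(z)-F(z'))=\nu_p(z-z')+\kappa$. Put $s=2\kappa+1$. The numbers $F(z_0+p^{\kappa+1}y)$ with $0\le y<p^{j-s}$ are then distinct modulo $p^j$. Each of these residues recurs infinitely often, because $F(z+p^j)\equiv F(z)\pmod{p^j}$. □

*Proof of Theorem 1.* (I) Suppose that $X$ is indexed. By [8, Theorem 11], every infinite indexed language has an infinite subset $\{\tau(\varphi^i(w))\mid i\ge0\}$, where $\varphi$ is an endomorphism of a finitely generated free monoid and $\tau$ is a letter-to-letter homomorphism.

The strings $\varphi^i(w)$ are pairwise distinct, since otherwise the subset would be finite. Hence their lengths $\ell_i$ tend to infinity. These lengths satisfy a monic integer recurrence, by the Cayley–Hamilton theorem for the incidence matrix of $\varphi$. Lemma 3 and the DFA that counts length modulo $p^j$ give $f_X(p^j)\ge p^{j-s}$ for $j\ge s$. As $f_X$ is nondecreasing and at least $1$, we obtain $f_X(n)\ge n/p^{s+1}$ for all $n$.

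(II) Suppose that the complement of $X$ is unambiguous context-free. Its length generating function is algebraic [10], and therefore so is that of $X$. The coefficients of an algebraic series satisfy a linear recurrence with polynomial coefficients [11, Section 6.4]. Thus the numbers $x_i=\mathrm{card}(X\cap\Sigma^i)$ satisfy $\sum_{k=0}^rP_k(i)x_{i+k}=0$ with $P_r\ne0$. Here $r\ge1$ because $X$ is infinite.

Beyond the integer roots of $P_r$, any $r$ consecutive zero terms force all later terms to vanish. Hence every sufficiently late interval of $n$ integers contains at least $\lfloor n/r\rfloor$ lengths of strings in $X$. These lengths are distinct modulo $n$. If the interval is late enough, each of them lies in a residue class that contains infinitely many lengths. Therefore $f_X(n)\ge\max\{1,\lfloor n/r\rfloor\}\ge n/(2r)$. □

Indexed languages form the second level of the hierarchy of iterated pushdown automata. Theorem 1 does not extend to the third level, which contains $\{\sigma^{j!}\mid j\ge1\}$ (see [12]).

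## 5 Hiding Computations from Finite Automata

We now state the main theorem. Its proof will be completed in Section 5.3.

**Theorem 2.** *Let $K\subseteq\Sigma^*$ be r.e., and let $\Gamma$ be an alphabet of eight letters disjoint from $\Sigma$. There are strings $C_w\in\Gamma^*$ $(w\in K)$ such that $X=\{C_ww\mid w\in K\}$ satisfies the following.*

1. *$X\in\mathcal D_2$, and the two DPDAs can be computed from a Turing machine for $K$.*
2. *For every homomorphism $\eta$ from $\Gamma^*$ to a finite monoid, $\eta(C_w)$ is the same for all but finitely many $w\in K$.*
3. *$f_X(n)=f_K(n)$ for all $n$.*

The idea is to store a tape symbol in the choice between $a^t$ and $a^{2t}$. A fixed DFA cannot see this choice when $t$ is sufficiently divisible, whereas a DPDA can read it by comparison with a neighbouring $a^t$. The comparison uses up the copy on the stack. We therefore begin by growing, in every tape cell, enough copies of $a^t$ for the whole computation. The hidden computation itself ensures that $t$ is highly divisible.

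### 5.1 Definitions and Notation

A *local machine* consists of an alphabet $\Lambda=\{0,1,\ldots,d\}$ with $d\ge1$, a set $\Lambda_f\subseteq\Lambda$, a map $out:\Lambda\to\Sigma\cup\{\lambda\}$, and a rule

$$\rho:(\Lambda\cup\{\bot\})\times\Lambda\times(\Lambda\cup\{\bot\})\to\Lambda .$$

The *successor* of $x\in\Lambda^n$ is the string whose $p$-th letter is $\rho(x[p-1],x[p],x[p+1])$, where $x[0]=x[n+1]=\bot$. For a given $n$, let $x_0=0^n$, and let $x_{i+1}$ be the successor of $x_i$. A pair $(n,t)$ of positive integers is *successful* if $x_t[1]\in\Lambda_f$. Its *output* is $out(x_t[n])\cdots out(x_t[1])$.

**Lemma 4.** *From a Turing machine for $K$ we can compute a local machine with the following properties.*

1. *Taking the output is a bijection from the successful pairs onto $K$.*
2. *For each $m\ge1$, all but finitely many successful pairs $(n,t)$ satisfy $m\mid n$ and $m\mid t$.*

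*Proof.* Take a machine that enumerates $K$ without repetition, printing at most one letter and finishing at most one string per step. A deterministic linear bounded automaton, started on $n$ empty cells, can do the following. It tests whether $n=j!$ for some $j\ge1$, and if so simulates $j$ steps of the enumerator. If a string $w$ is finished exactly at step $j$, it writes $w^R$ on an output track, moves to the first cell, and waits there in an accepting state. Otherwise it never accepts. This takes space $O(n)$, which fits into $n$ cells over a larger alphabet, and $|w|\le j\le n$.

On another track we add a token that starts in the first cell facing right. It advances one cell per step and spends one step turning at each end. It is in its initial position and direction exactly at the multiples of $2n$. Let $\Lambda_f$ consist of the symbols that carry both the accepting head and the right-facing token. One step after such a symbol appears, the accepting state is replaced by a dead state. Let $out$ read the output track.

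Each cell is updated from itself and its neighbours, so these moves define a rule $\rho$. We reserve the symbol $0$ for time $0$. The rule reads it as an empty cell, which also carries the initial head and the token if its left neighbour is $\bot$.

Each $w\in K$ now corresponds to exactly one successful pair $(j!,t)$, and $j!\mid t$. Distinct strings have distinct $j$, and there are no other successful pairs. Both properties follow. □

Fix this local machine, and let $\Gamma=\{a,b,c,\oplus,\ominus,\odot,\#,\triangleleft\}$. We use the following terms.

- A *unit* is a string $a^ib$ with $i\ge0$.
- A *group* is a concatenation of $2d$ units.
- A *cell* is a nonempty sequence of groups followed by $c$.
- A *row* is a nonempty sequence of cells.

The *value* of a group is the least $s$ for which its units $2s-1$ and $2s$ differ, or $0$ if there is no such $s$. Put $G_m(0)=(a^mb)^{2d}$. For $1\le s\le d$, let $G_m(s)$ be $G_m(0)$ with unit $2s$ replaced by $a^{2m}b$. If $m\ge1$, then $G_m(s)$ has value $s$.

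We need two operations on a row $Z$. The row $grow(Z)$ is obtained by replacing each $b$ with $ab$. The row $step(Z)$ is defined when every cell has at least two groups. Let $s_1,\ldots,s_n$ be the values of the first groups of the cells, and let $s'_1\cdots s'_n$ be the successor of $s_1\cdots s_n$. In each cell $p$ we delete the first group. Then, if $s'_p>0$, we double the number of $a$'s in unit $2s'_p$ of what remains. The result is $step(Z)$.

For $n,t\ge1$ and $0\le i\le t$, define

$$U_i=\bigl(G_i(0)^{t+1}c\bigr)^n,\qquad V_i=\prod_{p=1}^n\bigl(G_t(x_i[p])\,G_t(0)^{t-i}\,c\bigr).$$

Then $U_t=V_0$, and for $1\le i\le t$ we have $grow(U_{i-1})=U_i$ and $step(V_{i-1})=V_i$. Finally, define

$$C(n,t)=\prod_{i=1}^t\bigl({\oplus}\,U_{i-1}\,\#\,U_i^R\bigr)\ \prod_{i=1}^t\bigl({\ominus}\,V_{i-1}\,\#\,V_i^R\bigr)\ {\odot}\,V_t\,{\triangleleft}\ .$$

### 5.2 What Two Pushdown Automata Can Check

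**Lemma 5.** *The language $\{C(n,t)\,w\mid(n,t)\text{ is successful with output }w\}$ is effectively in $\mathcal D_2$.*

*Proof.* Both DPDAs check in their finite controls that the input has the form

$$\mu_1Z_0\#Y_1\ \ \mu_2Z_1\#Y_2\ \cdots\ \mu_rZ_{r-1}\#Y_r\ \ {\odot}Z_r{\triangleleft}\ w .$$

Here $\mu_1\cdots\mu_r\in\oplus^+\ominus^+$, each $Z_i$ is a row, $Z_0$ contains no $a$, $Y_i\in\{a,b,c\}^*$, and $w\in\Sigma^*$. This is a regular condition. Consider five further conditions.

- (A) If $\mu_i=\oplus$, then $Y_i^R=grow(Z_{i-1})$.
- (B) If $\mu_i=\ominus$, then $step(Z_{i-1})$ is defined and equals $Y_i^R$.
- (C) Each cell of $Z_r$ has exactly one group. The values $s_1,\ldots,s_n$ of these groups satisfy $s_1\in\Lambda_f$ and $w=out(s_n)\cdots out(s_1)$.
- (D) $Z_i=Y_i^R$ for $1\le i\le r$.
- (E) The letters $\oplus$ and $\ominus$ occur equally often.

(Claim I) One DPDA can check (A), (B) and (C).

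*Proof of Claim I.* The marker before a row tells the DPDA which test is due, and its working stack is empty between tests. For (A), it pushes $grow(Z_{i-1})$ while reading $Z_{i-1}$, and pops this string against $Y_i$.

A DPDA can find the value of a group and leave its stack unchanged. For each pair of units, it pushes a temporary marker and the first unit, pops against the second unit, and then removes any leftover letters and the marker.

For (B), it finds the value $s_p$ of the first group of cell $p$ in this way. It pushes the rest of the cell, checking that this contains a group. Each $a$ in the first $2d$ pushed units is tagged with the number of its unit. The last three values are kept in the finite control. Thus $s'_p$ is known just after the first group of cell $p+1$ has been read, or at $\#$ if $p$ is the last cell. At that moment the rest of cell $p$ is on top of the stack, and the DPDA pushes $s'_p$ above it.

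After $\#$, it pops the stack against $Y_i$. Each $s'_p$ is popped into the finite control just before the letters of cell $p$. An $a$ tagged $2s'_p$ is matched with $aa$, and every other letter is matched with itself. The stack must run out exactly at the end of $Y_i$.

For (C), it finds the values, checks the number of groups and the condition on $s_1$, pushes $out(s_1),\ldots,out(s_n)$, and pops them against $w$. [*End of Claim I*]

(Claim II) One DPDA can check (D) and (E).

*Proof of Claim II.* It pushes each $Y_i$ and pops it against $Z_i$. Beneath these strings it keeps a counter, which is exposed whenever $\#$ or $\triangleleft$ is read. At $\#$ it adds one if the last marker was $\oplus$. If the last marker was $\ominus$, it subtracts one, rejecting if this is impossible. At $\triangleleft$ the counter must be zero. [*End of Claim II*]

Every string of the stated language satisfies these conditions. Conversely, suppose that an input satisfies them. By (E), each of $\oplus$ and $\ominus$ occurs $t$ times for some $t\ge1$. Since $Z_0$ has no $a$, we have $Z_0=\prod_{p=1}^n(G_0(0)^{l_p}c)$ for some $n$ and $l_1,\ldots,l_n\ge1$.

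By (A), (B) and (D), the following rows arise from $t$ applications of $grow$ and then $t$ applications of $step$. Each $step$ removes one group from every cell, so (C) forces $l_p=t+1$ for all $p$. Hence $Z_i=U_i$ and $Z_{t+i}=V_i$ for $0\le i\le t$, and the input is $C(n,t)w$. By (C), the pair $(n,t)$ is successful with output $w$. □

### 5.3 What Finite Automata Can See

**Lemma 6.** *Let $\eta:\Gamma^*\to M$ be a homomorphism to a finite monoid. There is $m\ge1$ such that $\eta(C(n,t))$ is the same for all positive multiples $n,t$ of $m$.*

*Proof.* Choose $r\ge1$ such that $y^r$ is idempotent for every $y\in M$. Then $y^{i+r}=y^i$ whenever $i\ge r$. Put $m=2r^2$, and let $n,t$ be positive multiples of $m$.

First, let $\alpha_i=\eta({\oplus}U_{i-1}\#U_i^R)$. Under $\eta$, the exponents $n$ and $t+1$ in $U_i$ and $U_i^R$ can be replaced by $r$ and $r+1$. Hence $\alpha_i$ does not depend on $n$ or $t$. It depends on $i$ only through $\eta(a)^{i-1}$ and $\eta(a)^i$, so $\alpha_{i+r}=\alpha_i$ for $i>r$.

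Secondly, $\eta(a^t)=\eta(a^{2t})=\eta(a^r)$. Hence, for every $s\in\Lambda$,

$$\eta(G_t(s))=\gamma:=\eta(G_r(0)),\qquad\eta(G_t(s)^R)=\bar\gamma:=\eta(G_r(0)^R).$$

Each cell of $V_i$ has $l=t-i+1$ groups. Therefore $\eta({\ominus}V_{i-1}\#V_i^R)$ equals

$$\beta_l:=\eta(\ominus)\,\bigl(\gamma^{l+1}\eta(c)\bigr)^r\,\eta(\#)\,\bigl(\eta(c)\bar\gamma^{\,l}\bigr)^r .$$

This depends only on $l$, and $\beta_{l+r}=\beta_l$ for $l>r$. Likewise,

$$\theta:=\eta({\odot}V_t{\triangleleft})=\eta(\odot)\bigl(\gamma\,\eta(c)\bigr)^r\eta(\triangleleft)$$

does not depend on $n$ or $t$.

With $q=t/r$, we obtain

$$\eta(C(n,t))=(\alpha_1\cdots\alpha_r)\,(\alpha_{r+1}\cdots\alpha_{2r})^{q-1}\,(\beta_{2r}\cdots\beta_{r+1})^{q-1}\,(\beta_r\cdots\beta_1)\,\theta .$$

Since $q$ is a positive multiple of $2r$, both exponents $q-1$ can be replaced by $2r-1$. The resulting expression involves neither $n$ nor $t$. □

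*Proof of Theorem 2.* For $w\in K$, let $C_w=C(n,t)$, where $(n,t)$ is the unique successful pair with output $w$. Lemma 5 gives statement 1. Lemmas 4 and 6 give statement 2.

Statement 3 is clear if $K$ is finite, so suppose that it is infinite. Note that $w\mapsto C_ww$ is a bijection from $K$ onto $X$.

Given a DFA $A$ over $\Sigma$, let $A'$ be $A$ with a loop at every state for every letter of $\Gamma$. Then $Q^\infty(X,A')=Q^\infty(K,A)$, so $f_X\ge f_K$.

Conversely, let $A$ be a DFA over $\Gamma\cup\Sigma$. By statement 2, applied to its transition monoid, $C_w$ leads to one state $q$ for all but finitely many $w$. Let $A'$ be $A$ restricted to $\Sigma$, with initial state $q$. Then $Q^\infty(X,A)=Q^\infty(K,A')$, so $f_X\le f_K$. □

For an r.e. set $E$ as in Section 3, apply Theorem 2 to $K_E$, and then apply a fixed coding $h$ as in Lemma 2. We denote the result by $X_E$. It is an infinite language over $\{0,1\}$, it is effectively in $\mathcal D_2$, and

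$$f_{X_E}(n)\le1+\mathrm{card}(\{e\in I(E)\mid e<n\}),\qquad\sup_n f_{X_E}(n)=1+\mathrm{card}(I(E)).\tag{1}$$

**Corollary 1.** *Over $\{0,1\}$, the class $\mathcal D_2$ contains the following.*

1. *For each $k\ge1$, an infinite language that is up-to-$k$-state infinite but not up-to-$(k-1)$-state infinite.*
2. *For each computable, nondecreasing, unbounded function $g$ on the positive integers, with $g\ge1$, a language whose profile is unbounded and at most $g$.*

*Proof.* For a decidable set $I$ of positive integers, $E=\{(e,j)\mid e\in I,\ e\le j\}$ satisfies $I(E)=I$. For statement 1, take $I=\{1,\ldots,k-1\}$ and use (1).

For statement 2, compute $e_1<e_2<\cdots$ with $g(e_i)\ge i+1$, and take $I=\{e_1,e_2,\ldots\}$. If exactly $i$ of these numbers are below $n$, then (1) gives $f_{X_E}(n)\le i+1\le g(n)$. The profile is unbounded because $I$ is infinite. □

By the remark in Section 2.1, "unambiguous" in Theorem 1 therefore cannot be weakened to "at most two derivation trees for each string".

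## 6 Consequences for SMSs

In this section $\Sigma=\{0,1\}$. For $X\subseteq\Sigma^*$, let $\preceq_X$ list the strings of $X$ first, in decreasing length-lexicographic order, and then the other strings in increasing length-lexicographic order. Thus $\{w\mid w\preceq_X\lambda\}=X\cup\{\lambda\}$. If $X\in\mathcal D_2$, two strings can be compared in linear time.

**Theorem 3.**

1. *If $X$ is indexed or has an unambiguous context-free complement, then $\preceq_X$ is sound if and only if $X$ is finite. In particular, soundness is decidable when $X$ is given by an indexed grammar.*
2. *When $X\in\mathcal D_2$ is given by two DPDAs, soundness of $\preceq_X$ is $\Pi^0_3$-complete.*
3. *There is $X\in\mathcal D_2$ such that $\preceq_X$ is sound, but no computable function $g$ has the following property: every language accepted by an $n$-state DFA has a characteristic sample for $\preceq_X$ whose strings have length at most $g(n)$.*

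We first show that $\preceq_X$ is sound exactly when $X$ is up-to-1-state infinite. This is what Theorem 1 and Lemma 10 of [3] assert for these orders. Several supporting proofs are omitted there, so we give a direct argument.

**Lemma 7.** *Let $R$ be regular, let $L=\Sigma^*-R0$, and let $S$ be a sample of $L$ whose negative strings have length at most $N\ge0$. Suppose that $x\in X-R$ and $y\in X\cap R$ are longer than $N$. Then $(S_+\cup\{x0,y1\},S_-)$ is a sample of $L$ on which every run with $\preceq_X$ outputs an automaton accepting $y0\notin L$.*

*Proof.* Clearly $x0,y1\in L$. The prefixes that belong to $X$ and are longer than $N$ are treated first. Merging them does not change which strings of length at most $N$ are accepted, and so preserves consistency. By induction, each of them except the first is merged with the unique block preceding it. Hence $x$ and $y$ end in one block. Since $x0$ is a positive example, $y0$ is accepted. □

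**Lemma 8.** *The order $\preceq_X$ is sound if and only if $X$ is up-to-1-state infinite.*

*Proof.* If $X$ is not up-to-1-state infinite, some regular $R$ makes both $X\cap R$ and $X-R$ infinite. By Lemma 7, every sample of $\Sigma^*-R0$ extends to one on which RPNI fails. Alternating such extensions with an enumeration of $\Sigma^*$ gives infinitely many wrong outputs.

Conversely, suppose that $X$ is up-to-1-state infinite. The target $\emptyset$ is trivial, so let $L\ne\emptyset$ be regular. Write $u\sim v$ if $uz\in L\Leftrightarrow vz\in L$ for all $z$. If $X$ is infinite, the hypothesis applied to the minimal DFA of $L$ gives $x^*\in X$ such that $w\sim x^*$ for all $w\preceq_Xx^*$.

Choose $N$ at least the number of $\sim$-classes. Require also $N\ge|x^*|$ if $X$ is infinite, and $N\ge|x|$ for all $x\in X$ if $X$ is finite. Call a string *short* if its length is at most $N$, and *long* otherwise. A long string in $X$ precedes $x^*$. A long string outside $X$ follows all short strings and all its own proper prefixes.

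In any labelled enumeration of $\Sigma^*$, the samples eventually satisfy two conditions.

- (a) All short strings of $Pr(L)$ are in $Pr(S_+)$, and all short strings of $L$ are in $S_+$.
- (b) For any short $u\not\sim v$ in $Pr(L)$, there is $z$ such that one of $uz,vz$ is in $S_+$ and the other is in $S_-$.

By (b), a consistent partition never joins inequivalent short strings. On the other hand, a partition that joins only equivalent strings accepts a subset of $L$, and so is consistent.

We prove by induction that, after step $i$, the blocks on $\{w_0,\ldots,w_i\}$ are exactly its $\sim$-classes. The case $i=0$ is clear. At step $i\ge1$, let $B$ be the block of earlier strings equivalent to $w_i$, if there are any. This block is available, so it suffices to show that no other block is chosen.

(I) Suppose that $X$ is infinite and $w_i\preceq_Xx^*$. Then $B$ is the only block preceding $w_i$.

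(II) Suppose that (I) does not apply and $w_i$ is short. Any earlier long string is equivalent to $x^*$. If there is such a string, (a) puts $x^*$ in $Pr(S_+)$, where it precedes $w_i$. Hence every earlier block contains a short string, and only $B$ can be available.

(III) In the remaining case, $w_i=w'\sigma$ is long and lies outside $X$. Take $u\sim w'$ with $|u|<N$. The string $w'$ has already been treated, and by (a) so have $u$ and $u\sigma$. Hence $B$ exists, and both $B$ and $\{w_i\}$ are $\sigma$-successors of the block of $w'$. So rule 1 applies. The only transition into $\{w_i\}$ is the $\sigma$-transition from that block. Any block chosen by rule 1 therefore contains some $w''\sigma$ with $w''\sim w'$, and must be $B$.

This completes the induction. The output accepts a subset of $L$. Every class has a member shorter than $N$, so by (a) the output contains all transitions between useful states of the minimal DFA, and all its final states. Hence it accepts $L$. □

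*Proof of Theorem 3.* Statement 1 follows from Lemma 8, Theorem 1, and the decidability of finiteness for indexed grammars [13].

For statement 2, Lemma 8 says that $\preceq_X$ is sound exactly when, for every DFA, there is $N$ such that any two strings of $X$ longer than $N$ reach the same state. Membership in $X$ is decidable from the DPDAs, so this condition is $\Pi^0_3$.

Conversely, let $P$ be a $\Pi^0_3$ set. Finiteness of r.e. sets is $\Sigma^0_2$-complete [14]. Hence there are uniformly r.e. sets $W_{z,e}$ such that $z\in P$ if and only if $W_{z,e}$ is finite for all $e\ge1$. The set

$$E_z=\{(e,j)\mid1\le e\le j,\ \mathrm{card}(W_{z,e})\ge j\}$$

is uniformly r.e., and $I(E_z)=\emptyset$ if and only if $z\in P$. By (1) and Lemma 8, this holds if and only if the order defined by $X_{E_z}$ is sound.

For statement 3, let $E$ consist of the pairs $(e,e!+1+s)$ such that the $e$-th Turing machine halts on empty input after exactly $s$ steps. Then $I(E)=\emptyset$, so $\preceq_X$ is sound for $X=X_E$. Let $R_e$ be the image under $h$ of the strings over $\Gamma\cup\{\sigma\}$ whose number of $\sigma$'s is not divisible by $e!+1$. From $e$ we can compute a DFA for $L_e=\Sigma^*-R_e0$. Let $n_e$ be its number of states.

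The set $X-R_e$ is infinite, because of the strings arising from $\sigma^{j!}$ with $j>e!$. If machine $e$ halts after $s$ steps, then the pair $(e,e!+1+s)$ gives a string $y\in X\cap R_e$ with $|y|>s$. By Lemma 7, every characteristic sample of $L_e$ has a negative string of length at least $|y|$. A function $g$ as in the statement would thus satisfy $g(n_e)>s$, and would decide the halting problem. □

## 7 Conclusions

No indexed grammar generates an infinite up-to-$k$-state infinite language. Two deterministic pushdown automata can define one for every $k\ge1$, and they realize the profile of every r.e. language.

### 7.1 Natures of k-state Infinite Languages

In the classes of Theorem 1, the lengths of strings are constrained by recurrences, and counting modulo an integer already spreads the strings over many states. Two stacks can instead carry a computation in the ratios of lengths, which no fixed finite automaton sees once those lengths are sufficiently divisible. This difference passes to RPNI. For the orders $\preceq_X$, the condition of Numai and Kobayashi is a decidable finiteness test when $X$ is indexed. When $X\in\mathcal D_2$, it is as hard as its three quantifiers allow.

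### 7.2 Future Works

The DPDAs of Lemma 5 use several stack symbols and alternate between pushing and popping unboundedly often. We do not know whether Theorem 2 holds for two one-counter automata, or for two linear grammars.
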